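\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}}{\mbox{\,$\blacksquare$}\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\tn}{\tilde n}
\newcommand{\Dad}{\Delta^{\rm ad}}
\newcommand{\Dst}{\Delta^{\rm st}}
\allowdisplaybreaks

\begin{document}

\title{Age of Gossip under Adaptive Jamming: Sharp Asymptotics for Rings and Grids Below the Robustness Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $n$ nodes on a ring that track a changing file by Poisson gossip, while $\tn$ jammers block links between the nodes. For jammers that stay in place, the average version age is known to be $\Theta(\sqrt n+\tn)$. We find the age that the jammers \emph{add}, with its exact leading constant, and we allow them to be \emph{adaptive}: they observe the entire past of the network and may move at any instant. Let $\lambda_s/\lambda$, the ratio of the version rate to the gossip rate, be fixed. We show that for $1\le\tn=o(\sqrt n)$, the worst adaptive attack adds $(1+o(1))\frac{\lambda_s}{\lambda}\frac{\tn}{2}\sqrt{\pi\ln(\sqrt n/\tn)}$ to the age. We also solve the static problem on the ring exactly. The worst static attack adds $(1+o(1))\frac{\lambda_s}{\lambda}\tn$ as $\tn\to\infty$, so adaptivity multiplies the damage by an unbounded factor. On a wrap-around grid of fixed dimension $D$, with $\tn\to\infty$ and $\tn=o(n^{1/(D+1)})$, the worst adaptive attack adds $(1+o(1))\frac{\lambda_s}{\lambda}\frac{\tn}{2}\Gamma(\frac{D}{D+1})\big(\ln(n^{1/(D+1)}/\tn)\big)^{1/(D+1)}$.
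\end{abstract}

\section{Introduction}

We study how much freshness a gossip network loses to jammers that can watch it and move. Our starting point is the ring model of Kaswan and Ulukus \cite{KU22}. A source receives new versions of a file at rate $\lambda_s$ and contacts each of $n$ nodes at rate $\frac{\lambda}{n}$, and each node contacts each of its two neighbors at rate $\frac{\lambda}{2}$. The main result of \cite{KU22} is that $\tn=cn^\alpha$ jammers, each cutting one link permanently, produce an average version age of order $n^{\max\{1/2,\alpha\}}$. Below the robustness threshold $\tn\approx\sqrt n$, this is also the order of the age without jammers, so the result does not measure the effect of the attack. This leaves three questions. How much age does each jammer add? Can jammers do more harm by relocating in response to what they observe? Does the threshold survive if they do?

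Gossip protocols originate in the maintenance of replicated databases \cite{Demers}. Their version age was first analyzed in \cite{Yates}, by a recursion over sets of nodes. Subsequently, \cite{BBU} showed that the age of a ring is asymptotic to $\frac{\lambda_s}{\lambda}\sqrt{\pi n/2}$, and \cite{SU} bounded the age of a square grid by $O(n^{1/3})$. Reference \cite{MM} expressed the age through first passage percolation and obtained the order $n^{1/(D+1)}$ in dimension $D$. A survey is given in \cite{survey}.

The works closest to ours are \cite{KU22} and its journal version \cite{KU23}, which also treats fully connected networks. Both consider static jammers. On the ring, they optimize jammer positions in a surrogate model of mini-rings, which is accurate within a factor of two. Topologies that vary in time are studied in \cite{SMU}, where the changes are driven by a Markov chain that ignores the ages. Adversaries that move between links are classical in distributed computing \cite{SW,FP}, where the goal is to complete a fixed task.

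In this paper, we compare the age $\Delta^0$ without jammers to the worst-case ages $\Dst$ and $\Dad$ under static and adaptive jammers. Adaptive jammers know the past but not the future, and $\lambda_s/\lambda$ is fixed. Our main result on the ring is
\begin{align}\label{eq:intro}
\Dad-\Delta^0\sim\frac{\lambda_s}{\lambda}\,\frac{\tn}{2}\sqrt{\pi\ln\frac{\sqrt n}{\tn}},\qquad 1\le\tn=o(\sqrt n).
\end{align}
Thus, $o(\sqrt n)$ jammers cannot change even the leading constant of the age, however they move. For static jammers, we prove that the extreme placements found in \cite{KU22} for the surrogate model are exactly extreme in the true model, and that $\Dst-\Delta^0\sim\frac{\lambda_s}{\lambda}\tn$ as $\tn\to\infty$. For $\tn=cn^\alpha$ with $0<\alpha<\frac12$, adaptivity therefore multiplies the added age by a factor asymptotic to $\sqrt{\pi(1-2\alpha)(\ln n)/8}$.

We prove the analogue of (\ref{eq:intro}) for wrap-around grids of any fixed dimension $D$, when $\tn=o(n^{1/(D+1)})$ and $\tn$ either diverges or is a multiple of $2D$ (Corollary~\ref{cor:main}). The analysis involves the limit shape of first passage percolation, which is unknown for $D\ge2$, but this shape cancels from the answer. An asymptotically optimal attack waits for a source update to land in an exceptionally stale region, holds it back briefly, and moves on.

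\section{System Model and Preliminaries}

The nodes are the $n=m^D$ vertices of the wrap-around grid $\mathbb{Z}_m^D$, with $m\ge3$. The ring is the case $D=1$. We write
\begin{align}
d=2D,\qquad \nu=D+1,\qquad \gamma_D=\tfrac12\,\Gamma\big(\tfrac{D}{D+1}\big),\qquad \Lambda=\max\Big\{1,\ \ln\frac{n^{1/\nu}}{\tn}\Big\},
\end{align}
where $1\le\tn\le n$. New versions appear at the source at rate $\lambda_s$. The source transmits to each node at rate $\frac\lambda n$, and we call such a transmission a \emph{hit}. Each node transmits to each of its $d$ neighbors at rate $\frac\lambda d$. These are independent Poisson processes, and a node always keeps the newest version it has seen. All nodes are current at time $0$. The version age $\Delta_x(t)$ is the number of versions by which node $x$ trails the source at time $t$.

Let $\mathcal F_t$ contain the history of all these processes up to time $t$, together with any private randomness of the jammers. An \emph{adaptive strategy} is an $\mathcal F_t$-predictable set $J(t)$ of at most $\tn$ inter-node links. A transmission at time $t$ over a link of $J(t)$, in either direction, is lost. As in \cite{KU22}, hits cannot be jammed. A strategy is \emph{static} if $J(t)$ is a fixed set. The average age of a strategy is
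\begin{align}
\Delta=\limsup_{T\to\infty}\frac1{nT}\int_0^T\sum_x\E[\Delta_x(t)]\,dt .
\end{align}
For static strategies, this is the metric of \cite{KU22}. We let $\Dst$ and $\Dad$ be the suprema of $\Delta$ over static and adaptive strategies, respectively. A superscript $0$ refers to the system without jammers.

In the proofs, we rescale time so that $\lambda=1$. Limits are taken as $n\to\infty$, with $D$ and $\lambda_s/\lambda$ fixed. The positive constants $c,C$ may change from line to line, but they never depend on $n$, $\tn$, $T$ or the strategy.

A \emph{chain} is a sequence of transmissions along a path at increasing times. Let $\theta_x(t)$ be the time of the latest hit that reaches $x$ by time $t$, directly or through a chain with no lost transmission. We set $\theta_x(t)=0$ if there is none, and write $X_x(t)=t-\theta_x(t)$. Then $\Delta_x(t)$ is the number of versions created in $(\theta_x(t),t]$. Jamming only destroys chains, so $X_x(t)\ge X_x^0(t)$ on every sample path. If a strategy ignores the version times, then $\E[\Delta_x(t)]=\lambda_s\E[X_x(t)]$. This identity can fail for other strategies, and we do not use it for them.

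\section{Positioning of Static Jammers on a Ring}

In this section $D=1$, and ages are measured in units of $\lambda_s/\lambda$. Static jammers cut the ring into $\tn$ lines. Let $F(\ell)$ be the sum of the limiting expected ages in a line of $\ell$ nodes. A placement with line sizes $\ell_1,\ldots,\ell_{\tn}$ has average age $\frac1n\sum_iF(\ell_i)$, so the extreme placements are decided by the curvature of $F$.

\begin{lemma}\label{lem:convex}
$F(\ell+1)-F(\ell)$ is strictly increasing in $\ell$.
\end{lemma}

\begin{Proof}
Put $\mu=\frac1n$ and $P_j=\prod_{i=1}^j(1+i\mu)^{-1}$. For an interval $S$ of the line, let $\Delta_S$ be the limiting expectation of the smallest age in $S$. By \cite[Thm.~1]{Yates},
\begin{align}\label{eq:yates}
\Big(|S|\mu+\tfrac12|N(S)|\Big)\Delta_S=1+\tfrac12\sum_{v\in N(S)}\Delta_{S\cup\{v\}},
\end{align}
where $N(S)$ is the set of nodes outside $S$ that are adjacent to $S$ in the line. Let $e_j^\ell$ denote $\Delta_S$ for an interval of size $j$ at an end of the line. Then $e_\ell^\ell=n/\ell$, and $(1+2j\mu)e_j^\ell=2+e_{j+1}^\ell$ for $j<\ell$.

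Let $G_j$ be the sum of $\Delta_S$ over all intervals of size $j$, with $G_{\ell+1}=0$. Summing (\ref{eq:yates}) over these intervals gives $(1+j\mu)G_j-e_j^\ell=\ell-j+1+G_{j+1}$ for $1\le j\le\ell$. Hence,
\begin{align}\label{eq:F}
F(\ell)=G_1=\sum_{j=1}^{\ell}P_j\big(\ell-j+1+e_j^\ell\big).
\end{align}
The recursion for $e_j^\ell$ yields $e_j^\ell-e_j^{\ell+1}=\frac{n}{\ell(\ell+1)}\prod_{i=j}^\ell(1+2i\mu)^{-1}$. With $W_\ell=\sum_{j=1}^\ell P_j\prod_{i=j}^\ell(1+2i\mu)^{-1}$, we get
\begin{align}
F(\ell+1)-F(\ell)=\sum_{j=1}^\ell P_j+\frac{nP_\ell}{\ell+1}-\frac{nW_\ell}{\ell(\ell+1)} .
\end{align}
We take one more difference, using $P_{\ell-1}=(1+\ell\mu)P_\ell$ and $W_{\ell-1}=(1+2\ell\mu)W_\ell-P_\ell$. For $\ell\ge2$,
\begin{align}
F(\ell+1)-2F(\ell)+F(\ell-1)=\frac{2n}{\ell(\ell^2-1)}\Big[\big(1+\ell(\ell+1)\mu\big)W_\ell-\ell P_\ell\Big].
\end{align}
The bracket is zero at $\ell=1$. If it is nonnegative at $\ell-1$, where $\ell\ge 2$, then
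\begin{align}
\frac{W_\ell}{P_\ell}=\frac{1+(1+\ell\mu)W_{\ell-1}/P_{\ell-1}}{1+2\ell\mu}
\ge\frac{\ell\,(1+2(\ell-1)\mu)}{(1+\ell(\ell-1)\mu)(1+2\ell\mu)}>\frac{\ell}{1+\ell(\ell+1)\mu}.
\end{align}
The last step reduces to $2(\ell-1)\mu(1+\ell\mu)>0$ after cross-multiplying. By induction, the bracket is positive for all $\ell\ge2$.
\end{Proof}

\begin{theorem}\label{thm:static}
Among placements of $\tn$ static jammers on distinct links of a ring, the age is smallest exactly when the line sizes differ by at most one, and largest exactly when the jammed links are consecutive. In units of $\lambda_s/\lambda$, with $F$ given by (\ref{eq:F}),
\begin{align}
\Dst=\tn-1+\frac{F(n-\tn+1)}{n}=\Delta^0+\tn+O\Big(1+\frac{\tn}{\sqrt n}\Big).
\end{align}
\end{theorem}

\begin{Proof}
By Lemma~\ref{lem:convex}, replacing two sizes $2\le\ell\le\ell'$ with $\ell-1$ and $\ell'+1$ strictly increases the age. This identifies both extremes, and $F(1)=n$ gives the first equality.

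The function $f(\ell)=F(\ell)-\ell\Delta^0$ is convex on $\{1,\ldots,n\}$, and it is nonnegative because jamming cannot lower an age. Clearly $f(1)\le n$. From \cite{KU22}, we have $\Delta^0=\sum_{j<n}P_j+P_{n-1}=O(\sqrt n)$ and $e_j^n\le e_1^n\le2\Delta^0$. So (\ref{eq:F}) gives $f(n)\le2(\Delta^0)^2=O(n)$, and by convexity $f=O(n)$ throughout. The second equality follows from $\Dst-\Delta^0=(\tn-1)(1-\Delta^0/n)+f(n-\tn+1)/n$.
\end{Proof}

\section{Version Age in the Absence of Jammers}

We return to general $D$ and use the percolation description of \cite{MM}. Give the links independent exponential lengths of mean $d$. Let $\tau(x,y)$ be the resulting shortest path distance, and let $\xi_x(a)=\{y:\tau(x,y)\le a\}$. By memorylessness, the set of nodes reached from $x$ by chains in $(t,t+a]$ has the law of $\xi_x(a)$, as a process in $a$. So does the set of nodes with a chain to $x$ in $(t-a,t]$. Therefore, for $t>a$,
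\begin{align}\label{eq:g}
g(a):=\Pp\big(X_x^0(t)>a\big)=\E\exp\Big(-\frac1n\int_0^a|\xi_x(b)|\,db\Big).
\end{align}
We write $\bar X=\int_0^\infty g(a)\,da$, so that $\Delta^0=\lambda_s\bar X$.

We need the shape theorem \cite{Richardson}, with the error probability supplied by \cite{Kesten}. On $\mathbb Z^D$, there is a norm $\|\cdot\|$ such that, for all fixed $\epsilon,K>0$,
\begin{align}\label{eq:shape}
\Pp\Big(B(x,(1-\epsilon)a)\subseteq\xi_x(a)\subseteq B(x,(1+\epsilon)a)\Big)=1-O(a^{-K}),
\end{align}
where $B(x,r)=\{y:\|y-x\|\le r\}$. For $D=1$, this is a Poisson tail bound with $\|z\|=2|z|$. The shape theorem also underlies the model of a single rumor studied in \cite{CD}.

Let $\omega$ be the volume of the unit ball of this norm, and define the time scale
\begin{align}
R=(\nu n/\omega)^{1/\nu}=\Theta(n^{1/\nu}).
\end{align}
On $\mathbb Z_m^D$, we use the distance induced by $\|\cdot\|$. Growth on $\mathbb Z_m^D$ agrees with growth on $\mathbb Z^D$ until it reaches distance of order $m$, and $R\ln^2n=o(m)$. Hence (\ref{eq:shape}) holds in our network uniformly for $\sqrt R\le a\le R\ln^2n$, with error $O(n^{-K})$ for any fixed $K$.

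Counting lattice points gives
\begin{align}\label{eq:vol}
\frac{|B(x,r)|}{n}\sim\frac{\nu r^D}{R^\nu}\qquad\text{when } r\to\infty,\ r=o(m).
\end{align}
Consequently, for piecewise continuous $\phi$ with exponential decay,
\begin{align}\label{eq:riemann}
\frac Rn\sum_x\phi\Big(\frac{\|x-y\|}{R}\Big)\to\nu D\int_0^\infty u^{D-1}\phi(u)\,du .
\end{align}
For $\phi(u)=e^{-u^\nu}$, the limit is $D\,\Gamma(D/\nu)=d\gamma_D$.

\begin{lemma}\label{lem:g}
(a) $g(uR)\to e^{-u^\nu}$ uniformly in $u\ge0$, and for large $n$, $g(a)\le2^{1-a/R}$ for all $a\ge0$. In particular, $\bar X=\Theta(R)$.
(b) For fixed $\epsilon\in(0,1)$, large $n$ and $R\le A\le R(2\ln n)^{1/\nu}$, we have $\int_A^\infty g\le CR\,e^{-(1-\epsilon)(A/R)^\nu}$.
\end{lemma}

\begin{Proof}
Fix $u>0$ and let $uR\le a\le R(2\ln n)^{1/\nu}$. Apply (\ref{eq:shape}) and (\ref{eq:vol}) at a large fixed number of equally spaced times in $(0,a]$. Since $\xi_x$ is increasing, $\frac1n\int_0^a|\xi_x(b)|\,db$ lies within a factor $1\pm\epsilon$ of $(a/R)^\nu$, with probability at least $1-n^{-2}$ for large $n$. By (\ref{eq:g}), this gives the pointwise limit in (a), which is uniform by monotonicity. It also gives $g(A)\le2e^{-(1-\epsilon)(A/R)^\nu}$.

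Next, $X_x^0(t)>a+b$ implies both $X_x^0(t)>a$ and $X_x^0(t-a)>b$. These events depend on disjoint time intervals, so $g(a+b)\le g(a)g(b)$. Since $g(R)\le\frac12$ for large $n$, the rest of (a) follows. Part (b) follows from $\int_A^\infty g\le g(A)\bar X$.
\end{Proof}

We now measure the value of one transmission. Consider the Markov chain on sets $I$ of \emph{informed} nodes in which each $v\notin I$ joins at rate $\frac1n+\frac1d\,\#\{\text{neighbors of }v\text{ in }I\}$. Let $H(I)$ be the expected time integral of the number of uninformed nodes, starting from $I$. Join the source to each node $y$ by an edge of independent exponential length $\sigma_y$ with mean $n$, and set $S_x=\min_y(\sigma_y+\tau(y,x))$. Then $\Pp(S_x>a)=g(a)$, and
\begin{align}\label{eq:H}
H(I)=\sum_x\E\min\Big\{S_x,\ \min_{u\in I}\tau(u,x)\Big\},\qquad H(\emptyset)=n\bar X .
\end{align}
The first step below is the diminishing returns property familiar from influence maximization \cite{KKT}.

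\begin{lemma}\label{lem:h}
There is $h\le(1+o(1))\,d\gamma_D\,n/R$ such that $H(I)-H(I\cup\{v\})\le h$ whenever $v$ has a neighbor $u\in I$.
\end{lemma}

\begin{Proof}
By (\ref{eq:H}), the difference equals $\sum_x\E\big[(\min\{S_x,\min_{z\in I}\tau(z,x)\}-\tau(v,x))^+\big]$. It can only grow when $I$ shrinks to $\{u\}$. So we take $h=H(\{u\})-H(\{u,v\})$, which by symmetry is the same for all adjacent pairs.

Fix $x$, and let $\zeta$ be the length of the link $uv$. With this link removed, let $a$ be the distance to $x$ from $\{u,\text{source}\}$, and let $b$ be the distance to $x$ from $v$. The contribution of $x$ to $h$ is
\begin{align}
\E\big[\min\{a,\zeta+b\}-\min\{a,b\}\big]=\E\min\{(a-b)^+,\zeta\}=d\,\Pp(\zeta+b<a),
\end{align}
because $\zeta$ is exponential with mean $d$ and independent of $(a,b)$. On the last event, the almost surely unique shortest path from $\{u,\text{source}\}$ to $x$ starts with $uv$. These events are disjoint for the $d$ neighbors $v$ of $u$, and each implies $\tau(u,x)<S_x$. Averaging over $v$ gives $h\le\sum_x\Pp(\tau(u,x)<S_x)$.

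Fix $\epsilon\in(0,\frac12)$ and put $t_x=\min\{(1-\epsilon)\|x-u\|,\,R\ln^2n\}$. Then $\Pp(\tau(u,x)<S_x)\le\Pp(\tau(u,x)\le t_x)+g(t_x)$. By (\ref{eq:shape}), the first term is $O(n^{-2})$ when $\|x-u\|\ge2\sqrt R$. By Lemma~\ref{lem:g}(a), $g(R\ln^2n)=O(n^{-2})$. Hence, by Lemma~\ref{lem:g}(a) and (\ref{eq:riemann}),
\begin{align}
h\le O(R^{D/2})+\sum_xg\big((1-\epsilon)\|x-u\|\big)=\big((1-\epsilon)^{-D}+o(1)\big)\,d\gamma_D\frac nR .
\end{align}
Since $\epsilon$ is arbitrary, the lemma follows.
\end{Proof}

\section{Bounds on Age under Adaptive Jamming}

In this section, we fix an arbitrary adaptive strategy. We bound separately the damage it does to recent updates and to old ones.

\subsection{Recent Updates}

Let $U_s(t)=\{x:\theta_x(t)<s\}$ be the set of nodes that, at time $t$, have heard nothing sent by the source since time $s$.

\begin{lemma}\label{lem:recent}
Let $s>0$ be a deterministic time or the time at which the $j$th version is created. For every $z>0$,
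\begin{align}
\frac1n\,\E\Big[\int_0^z|U_s(s+a)|\,da\ \Big|\ \mathcal F_s\Big]\le\bar X+\frac{z\tn h}{dn}.
\end{align}
\end{lemma}

\begin{Proof}
The complement $I(t)$ of $U_s(t)$ is almost surely empty at $t=s$. Without jammers, it evolves as the chain that defines $H$, so $H(I(t))$ has drift $-|U_s(t)|$. Jamming a link between $u\in I$ and $v\notin I$ raises this drift by $\frac1d[H(I)-H(I\cup\{v\})]$, which is at most $\frac hd$ by Lemma~\ref{lem:h}. Jamming any other link has no effect on the drift. Since $J$ is predictable, the process
\begin{align}
H(I(t))+\int_s^t\Big(|U_s(t')|-\frac{\tn h}{d}\Big)dt',\qquad t\ge s,
\end{align}
is a supermartingale. It starts at $n\bar X$, and $H\ge0$, which gives the claim.
\end{Proof}

\subsection{Old Updates}

The bound in Lemma~\ref{lem:recent} grows with $z$, so very stale nodes need another argument. Fix a horizon $T$ and define
\begin{align}
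p(a)=\frac1{nT}\int_0^T\sum_x\Pp(X_x(t)>a)\,dt .
\end{align}
This function is nonincreasing and vanishes for $a\ge T$. Intuitively, keeping a node at a given age requires jamming a link with an endpoint of comparable age. A link has only two endpoints, so one jammer cannot serve many age scales at once. The proof has the form of a good-$\lambda$ inequality \cite{BG}.

\begin{lemma}\label{lem:old}
For every $A\ge0$, we have $\int_A^\infty p(a)\,da\le C\big(R\,p(A)+\tn\big)$.
\end{lemma}

\begin{Proof}
Let $a\ge a_0=C_0R$, where $C_0$ is a large constant, and put $b=\lceil(3n/a)^{1/D}\rceil\le m$. Partition the network into boxes whose sides have between $b$ and $2b-1$ nodes. Every box has at least $3n/a$ nodes. A box contains a link only if $b\ge2$, and then it has at most $Cn/a$ nodes. Any two nodes of a box are joined inside it by a path of at most $\ell=2D(3n/a)^{1/D}$ links. We choose $C_0$ so that $2d\ell\le a/10$.

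Fix $t>A+3a$. At any time in $[t-a,t]$, we classify a node by its current value of $\theta$. It is \emph{fresh} if $\theta\ge t-A-3a$, \emph{stale} if $\theta<t-A-7a$, and \emph{middle} otherwise. A node can only move up through the classes stale, middle, fresh.

If $X_x(t)>A+3a$, then one of the following holds:
\begin{enumerate}
\item[(i)] $X_x(t-a)>A+6a$.
\item[(ii)] $X_x(t-2a)>A+a$, and the box of $x$ has no hit in $(t-2a,t-a]$.
\item[(iii)] The box of $x$ has a hit in $(t-2a,t-a]$, and $x$ is middle throughout $[t-a,t]$.
\end{enumerate}
Hits after time $t-2a$ are independent of $\mathcal F_{t-2a}$. So (ii) has probability at most $e^{-3}\,\Pp(X_x(t-2a)>A+a)$.

To bound (iii), let $E_x\in\mathcal F_{t-a}$ be the event that the box has such a hit and $x$ is middle at time $t-a$. Note that $\Pp(E_x)\le\Pp(X_x(t-a)>A+2a)$. On $E_x$, choose by a fixed rule a node $y$ that received such a hit, and a path of at most $\ell$ links from $x$ to $y$ inside the box. The node $y$ is fresh.

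For each $s\in(t-a,t]$ such that $x$ is middle just before $s$, define the \emph{active link} of $x$ as the first link of the path whose far end is not middle just before $s$. While the active link is not jammed, a transmission across it promotes one of its endpoints at rate $\frac1d$. The path allows at most $2\ell$ promotions in total. Hence, given $\mathcal F_{t-a}$, the expected time during which $x$ has an unjammed active link is at most $2d\ell\le a/10$. In case (iii), $x$ has an active link for the whole time $a$. Therefore,
\begin{align}\label{eq:iii}
a\,\Pp(\text{(iii) holds for }x)\le\frac a{10}\Pp(E_x)+\int_{t-a}^t\Pp(x\text{ has a jammed active link at }s)\,ds .
\end{align}

Let $k_a(s)$ be the number of links in $J(s)$ with an endpoint $v$ such that $2a<X_v(s-)-A\le7a$. The middle endpoint of an active link satisfies this condition. Also, a link is active only for nodes of its own box. So the sum over $x$ of the integrand in (\ref{eq:iii}) is at most $\frac{Cn}a\E[k_a(s)]$.

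We now add the three cases and average over $x$ and $t\le T$. Times $t\le A+3a$ contribute nothing, as $X_x(t)\le t$. With $\bar k_a=\frac1T\int_0^T\E[k_a(s)]\,ds$ and $e^{-3}<\frac1{20}$, we obtain
\begin{align}\label{eq:goodlambda}
p(A+3a)\le p(A+6a)+\frac{p(A+a)}{20}+\frac{p(A+2a)}{10}+\frac{C\bar k_a}{a}.
\end{align}
Each of the at most $2\tn$ endpoints contributes at most $\ln\frac72$ to $\int_0^\infty k_a(s)\frac{da}a$. Let $Q=\int_A^\infty p$, which is finite. Integrating (\ref{eq:goodlambda}) over $a\ge a_0$ gives
\begin{align}
\frac Q3-a_0\,p(A)\le\Big(\frac16+\frac1{20}+\frac1{20}\Big)Q+C\tn .
\end{align}
Thus $Q\le15\,(a_0\,p(A)+C\tn)$.
\end{Proof}

\section{Average Age of Rings and Grids with Adaptive Jammers}

\subsection{Lower Bound on System Age}

Heuristically, the network consists of about $R$ regions of radius $R$, and the $\tn$ stalest of them have $X\approx R\Lambda^{1/\nu}$. A hit in such a region is about to refresh some $d\gamma_Dn/R$ nodes, and $d$ jammers suffice to hold it back. Each jammer then adds $\gamma_D\Lambda^{1/\nu}$ to the network average of $X$. The delay must be short, since otherwise later hits refresh the region instead.

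\begin{theorem}\label{thm:lower}
Let $\tn=o(n^{1/\nu})$. Put $\tn'=\tn$ if $D=1$, and $\tn'=d\lfloor\tn/d\rfloor$ if $D\ge2$. Then
\begin{align}
\Dad-\Delta^0\ge(1-o(1))\,\frac{\lambda_s}{\lambda}\,\gamma_D\,\tn'\,\Lambda^{1/\nu}.
\end{align}
The bound is achieved by jammers that observe only the past hits.
\end{theorem}

\begin{Proof}
We first form $q=\lfloor\tn/d\rfloor$ teams of $d$ jammers and assume $q\ge1$. The refinement for the ring comes at the end. Fix $\delta\in(0,\frac14)$, and put
\begin{align}
\eta=\delta^2,\qquad L=1/\delta,\qquad A=\frac{R\Lambda^{1/\nu}}{1+3\eta}.
\end{align}
Here $\Lambda\to\infty$, so $A/R\to\infty$. Constants in this proof may depend on $\delta$.

\emph{The strategy.} Choose at least $cn/A^D\ge cR/\Lambda$ disjoint balls of radius $2A$, called zones. Divide the time after $A$ into slots of length $(\eta+\delta)R$, and let $N=\lceil(L+1)/\delta\rceil$. Give each team $N$ lists of zones, with all $qN$ lists disjoint. Since $R/\tn=\Theta(e^\Lambda)$, every list can have $M\ge ce^\Lambda/\Lambda$ zones. Each team cycles through its lists, using one per slot.

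Consider a slot that starts at $t_0$. A zone with center $w$ becomes \emph{ready} at time $\sigma$ if both of the following hold:
\begin{enumerate}
\item[(a)] There is no hit at a node $z$ and time $s\in[t_0-A,t_0]$ with $\|z-w\|\le t_0-s+2\eta A$.
\item[(b)] The first hit in $B(w,2\eta A)$ after $t_0$ occurs at time $\sigma\le t_0+\eta R$, at a node $y\in B(w,R)$.
\end{enumerate}
The team takes the first zone of its current list to become ready, if any, and jams all links of $y$ during $(\sigma,\sigma+\delta R]$. This interval lies within the slot, and the strategy is predictable.

\emph{A ready zone is usually found.} By (\ref{eq:vol}), the expected number of hits in the region described in (a) is at most $(1+o(1))((1+2\eta)A/R)^\nu$. For large $n$, this is at most $\beta\Lambda$ for a constant $\beta<1$. Event (b) is independent of (a) and has probability at least $c(R/A)^D\ge c/\Lambda$. Distinct zones become ready independently, and $M\cdot ce^{-\beta\Lambda}/\Lambda\to\infty$. So each team acts in each slot with probability $1-o(1)$.

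\emph{The damage from one action.} Condition on the hits up to the stopping time $\sigma$ at which a team acts. The later hits, and all inter-node transmission processes, keep their original laws. Take a node $x$ and a time $t$ with
\begin{align}\label{eq:window}
r=\|x-y\|\in[\delta R,LR],\qquad r+\eta R\le t-\sigma\le r+(\delta-\eta)R .
\end{align}
The following estimates are uniform over such pairs. By (\ref{eq:shape}), there is a chain from $y$ to $x$ in $(\sigma,t]$ with probability $1-o(1)$. In that case $X^0_x(t)\le(L+1)R$. For the jammed system, we examine all hits since time $t_0-A$.

First, consider a hit at a node $z$ and time $s\in[t_0-A,\sigma)$. By (a) and (b), $\|z-w\|>(t_0-s)^++2\eta A$. Both $\|x-w\|$ and $t-t_0$ are at most $(L+1)R=o(A)$. So for large $n$, we have $\|z-x\|>t-s+\eta A$ and $t-s\le2A$. Apply (\ref{eq:shape}) backward in time from $(x,t)$, with $\epsilon=\eta/6$, at the multiples of $\eta A/2$ up to $3A$. With probability $1-o(1)$, simultaneously for all $b\le2A$, every chain to $x$ in $(t-b,t]$ starts in $B(x,b+\eta A)$. Then none of these hits reaches $x$ by time $t$.

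Second, the hit at time $\sigma$ cannot leave $y$ before $\sigma+\delta R$. It then has time at most $r-\eta R$ to cover the distance $r\le LR$. By (\ref{eq:shape}), it succeeds with probability $o(1)$.

Third, with probability $g(t-\sigma)\ge g(r+\delta R)$, no hit after $\sigma$ would reach $x$ by time $t$ even without jammers.

Jamming by other teams or in other slots only removes further chains. Hence, with probability at least $g(r+\delta R)-o(1)$, we have both $X_x(t)\ge A$ and $X^0_x(t)\le(L+1)R$. As $X\ge X^0$ always, the conditional mean of $X_x(t)-X_x^0(t)$ is at least $A\,(g(r+\delta R)-o(1))$.

Now integrate over $t$ and sum over $x$ in (\ref{eq:window}). By Lemma~\ref{lem:g}(a) and (\ref{eq:riemann}), one action contributes in expectation at least
\begin{align}
(1-o(1))\,A\,(\delta-2\eta)R\cdot\frac nR\,K_\delta,\qquad\text{where } K_\delta=\nu D\int_\delta^{L}u^{D-1}e^{-(u+\delta)^\nu}du,
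\end{align}
to $\int\sum_x(X_x(t)-X_x^0(t))\,dt$.

\emph{Adding the actions.} The pairs $(x,t)$ in (\ref{eq:window}) have $x$ in the chosen zone and $t\in[t_0,t_0+(L+1)R]$. That zone is not used again for $N$ slots, which last longer than $(L+1)R$. So different actions are credited with disjoint sets of pairs. Since the strategy ignores the version times, its age satisfies
\begin{align}
\Delta-\Delta^0\ge(1-o(1))\,\lambda_s\,q\,\frac{\delta-2\eta}{\delta+\eta}\cdot\frac{K_\delta}{1+3\eta}\,\Lambda^{1/\nu}.
\end{align}
As $\delta\to0$, the product of the two fractions tends to $d\gamma_D$. This proves the bound with $\tn'=dq$.

On the ring, let each team be a single jammer that blocks only the clockwise link of $y$, and credit only the nodes $x$ on the clockwise side of $y$. The hit at time $\sigma$ could now travel the other way around the ring, but by (\ref{eq:shape}), it does so within time $(L+1)R$ with probability $o(1)$. The rest of the argument is unchanged, with $q=\tn$ and with $K_\delta$ halved. This gives $\tn'=\tn$.
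\end{Proof}

\subsection{Upper Bound on System Age}

\begin{theorem}\label{thm:upper}
For every $\epsilon>0$, there is a constant $C_\epsilon$ such that, for all sufficiently large $n$ and all $1\le\tn\le n$,
\begin{align}
\Dad-\Delta^0\le(1+\epsilon)\,\frac{\lambda_s}{\lambda}\,\gamma_D\,\tn\,\Lambda^{1/\nu}+C_\epsilon\tn .
\end{align}
\end{theorem}

\begin{Proof}
Fix a strategy, a horizon $T$ and $\epsilon\in(0,\frac12)$. Put $A=R\,(\Lambda/(1-\epsilon))^{1/\nu}$ and $A'=(1+\epsilon)A$. Lemma~\ref{lem:g}(b) gives $\int_A^\infty g\le CRe^{-\Lambda}\le C\tn$.

For deterministic $s>0$, the inequality $X\ge X^0$ gives $\E|U_s(s+a)|\ge n\,g(a)$. We integrate this over $a\in[0,A]$ and subtract it from Lemma~\ref{lem:recent} with $z=A'$. Using Lemma~\ref{lem:h} and $A\ge R$,
\begin{align}\label{eq:subtract}
\frac1n\int_A^{A'}\E|U_s(s+a)|\,da\le\int_A^\infty g+\frac{A'\tn h}{dn}\le\frac{C\tn A}{R}.
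\end{align}
Since $X_x(t)>a$ means $x\in U_{t-a}(t)$, we have $p(a)\le\frac1{nT}\int_0^T\E|U_s(s+a)|\,ds$. So (\ref{eq:subtract}) gives $\epsilon A\,p(A')\le\int_A^{A'}p\le C\tn A/R$. Lemma~\ref{lem:old}, applied at $A'$, now yields
\begin{align}\label{eq:tail}
\frac1{nT}\int_0^T\sum_x\E\big[(X_x(t)-A')^+\big]dt=\int_{A'}^\infty p\le\frac{C\tn}{\epsilon}.
\end{align}

It remains to count versions, allowing for jammers that react to them. We split the versions missed by $x$ at time $t$ into those created after $t-A'$ and the rest.

A version created at time $s$ is missed by the nodes of $U_s(t)$. The expected number of versions created by time $T$ is $\lambda_sT$. Applying Lemma~\ref{lem:recent} at each version time, the first kind contributes at most
\begin{align}\label{eq:young}
\lambda_s\Big(\bar X+\frac{A'\tn h}{dn}\Big)\le\Delta^0+(1+o(1))\frac{1+\epsilon}{(1-\epsilon)^{1/\nu}}\,\lambda_s\gamma_D\,\tn\,\Lambda^{1/\nu}
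\end{align}
to the average age over $[0,T]$. The $o(1)$ comes from Lemma~\ref{lem:h} and does not depend on $\tn$.

For the second kind, let $t>A'$. Let $Y(b)$ count the versions created in $(t-A'-b,\,t-A']$, and let $Z=\sup_b\,(Y(b)-2\lambda_sb)$, over $0\le b\le t-A'$. Since $e-1<2$, the process $e^{Y(b)-2\lambda_sb}$ is a supermartingale in its own filtration. So $\Pp(Z>z)\le e^{-z}$ and $\E[Z]\le1$. On every sample path, $x$ misses at most $2\lambda_s(X_x(t)-A')^++Z$ versions of the second kind. By (\ref{eq:tail}), these contribute at most $C\tn/\epsilon+1$ to the average age.

Adding this to (\ref{eq:young}), letting $T\to\infty$ and renaming $\epsilon$ proves the theorem.
\end{Proof}

\subsection{Matching the Bounds}

\begin{corollary}\label{cor:main}
Let $D$ and $\lambda_s/\lambda$ be fixed, and let $1\le\tn\le n$.

(a) Suppose that $\tn=o(n^{1/(D+1)})$. If $D\ge2$, suppose also that $\tn\to\infty$ or that $2D$ divides $\tn$. Then
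\begin{align}
\Dad-\Delta^0\sim\frac{\lambda_s}{\lambda}\,\frac{\tn}{2}\,\Gamma\Big(\frac D{D+1}\Big)\Big(\ln\frac{n^{1/(D+1)}}{\tn}\Big)^{1/(D+1)}.
\end{align}
For the ring, this is (\ref{eq:intro}).

(b) $\Dad\sim\Delta^0$ if and only if $\tn=o(n^{1/(D+1)})$.
\end{corollary}

\begin{Proof}
In (a), we have $\Lambda\to\infty$ and $\tn'\sim\tn$, so Theorems~\ref{thm:lower} and~\ref{thm:upper} match. For the ring, $\Gamma(\frac12)=\sqrt\pi$.

For (b), recall that $\Delta^0=\Theta(R)$. If $\tn=o(R)$, then $\tn\Lambda^{1/\nu}=o(R)$, and Theorem~\ref{thm:upper} applies. Conversely, the jammers can permanently isolate $\lfloor\tn/d\rfloor$ nodes, which raises the mean age of each from $\lambda_s\bar X$ to $\lambda_sn$. This adds at least $(1-o(1))\lambda_s\lfloor\tn/d\rfloor$ to the average, which is $o(R)$ only if $\tn=o(R)$.
\end{Proof}

At and above the threshold, that is, for $\tn=\Omega(n^{1/(D+1)})$, Theorem~\ref{thm:upper} and the isolation attack give $\Dad-\Delta^0=\Theta(\tn)$. We do not determine the constant for adaptive jammers in that range.

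\begin{thebibliography}{99}
\bibitem{KU22} P.~Kaswan and S.~Ulukus. Age of gossip in ring networks in the presence of jamming attacks. In \emph{Asilomar Conference}, 2022. arXiv:2205.03328.
\bibitem{Demers} A.~Demers et al. Epidemic algorithms for replicated database maintenance. In \emph{ACM PODC}, 1987.
\bibitem{Yates} R.~D. Yates. The age of gossip in networks. In \emph{IEEE ISIT}, 2021. arXiv:2102.02893.
\bibitem{BBU} B.~Buyukates, M.~Bastopcu, and S.~Ulukus. Version age of information in clustered gossip networks. \emph{IEEE Journal on Selected Areas in Information Theory}, 2022.
\bibitem{SU} A.~Srivastava and S.~Ulukus. Age of gossip on a grid. In \emph{Allerton Conference}, 2023. arXiv:2307.08670.
\bibitem{MM} T.~J. Maranzatto and M.~Michelen. Age of gossip from connective properties via first passage percolation. arXiv:2409.12710, 2024.
\bibitem{survey} P.~Kaswan, P.~Mitra, A.~Srivastava, and S.~Ulukus. Age of information in gossip networks: A friendly introduction and literature survey. arXiv:2312.16163.
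\bibitem{KU23} P.~Kaswan and S.~Ulukus. How robust are timely gossip networks to jamming attacks? \emph{IEEE Journal on Selected Areas in Information Theory}, 2023. arXiv:2303.11310.
\bibitem{SMU} A.~Srivastava, T.~J. Maranzatto, and S.~Ulukus. Age of gossip with time-varying topologies. arXiv:2411.04114, 2024.
\bibitem{SW} N.~Santoro and P.~Widmayer. Time is not a healer. In \emph{STACS}, 1989.
\bibitem{FP} O.~Fischer and M.~Parter. Distributed CONGEST algorithms against mobile adversaries. arXiv:2305.14300, 2023.
\bibitem{Richardson} D.~Richardson. Random growth in a tessellation. \emph{Proceedings of the Cambridge Philosophical Society}, 74:515--528, 1973.
\bibitem{Kesten} H.~Kesten. On the speed of convergence in first-passage percolation. \emph{Annals of Applied Probability}, 3(2):296--338, 1993.
\bibitem{CD} S.~Chatterjee and R.~Durrett. Asymptotic behavior of Aldous' gossip process. \emph{Annals of Applied Probability}, 2011. arXiv:1005.1608.
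\bibitem{KKT} D.~Kempe, J.~Kleinberg, and \'E.~Tardos. Maximizing the spread of influence through a social network. In \emph{ACM KDD}, 2003.
\bibitem{BG} D.~L. Burkholder and R.~F. Gundy. Extrapolation and interpolation of quasi-linear operators on martingales. \emph{Acta Mathematica}, 124:249--304, 1970.
\end{thebibliography}

\end{document}
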